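\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\DB}{\mathbf{D}}
\newcommand{\hD}{\widehat{\mathbf{D}}}
\newcommand{\SB}{\mathbf{S}}
\newcommand{\TB}{\mathbf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\subsvms}{\texttt{SubSVMs}}

\title{Error Correction using SVMs:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper re-examines the guarantee given by Laxman, Mittal and Venkatesan for
\subsvms, which repairs adversarially flipped labels by a majority vote of $J$ SVMs,
each trained on $s$ random points. Their main theorem asserts that the error tends to
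zero exponentially in $J$. That statement cannot be proved at full strength, because it
is false: we give two data sets in the plane that meet all its hypotheses and have a
common corrupted version. We then give a short, elementary proof of a corrected
statement. Under the same hypotheses the exponential bound holds at all but an
$O(1/\log^2 s)$-fraction of the points, and the overall error is $O(1/\log^2 s)$. No
algorithm can improve either order.
\end{abstract}

\section{Introduction}

An adversary who flips training labels can hide the very information that is needed to
restore them. \citet{LMV13} proposed that linearly separable data has enough redundancy
to prevent this. Their algorithm, \subsvms, relabels each point by a vote among $J$ SVMs
fitted to small random samples. Their main theorem bounds its probability of error by
$\exp[-2J(0.5-\varphi)^2]$, where $\varphi$ bounds the error of one SVM. The argument
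obtains $\varphi$ from a uniform soft-margin bound \citep[Theorem~4.22]{CS00}, which
rests on covering numbers, and then applies Hoeffding's inequality to the vote.

The second step is invalid. The number $\varphi$ bounds an \emph{average} over test
points, whereas all $J$ SVMs vote on the \emph{same} point. At a point where each SVM is
usually wrong, more votes do not help. We show that the gap cannot be filled: the theorem
is false, and remains false if \subsvms\ is replaced by any other algorithm
(\emph{Theorem~\ref{thm:lower}}).

What we prove instead (\emph{Theorem~\ref{thm:main}}) keeps the algorithm, the hypotheses
and the exponential bound, but excludes a set of points whose size is of the smallest
possible order. The main idea is to compare the optimality equations of an SVM before and
after one training point is deleted. This takes a few lines and replaces the uniform
bound altogether. It also recovers the single-SVM estimate of \citet{LMV13}, with a
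factor of order $\log^2 s$ to spare in its generalization term. The only outside facts
used are the inequalities of Markov, Chebyshev and Cantelli.

\medskip
\noindent{\bf Related Work:} We know of no later proof or correction of the theorem of
\citet{LMV13}. The techniques used here are not new. Leave-one-out analysis goes back to
\citet{LB69}, and the radius-margin bound to \citet{VC74}; see \citet{VC00} for SVMs with
an offset and \citet{RR26} for a recent short treatment of the hard-margin case. Our
\emph{Lemma~\ref{lem:loo}} is the 2-norm soft-margin form of that bound, proved by the
kind of stability argument found in \citet{BE02} and, closest to ours, \citet{Z03}. It is
well known that a majority vote errs at most twice as often as a random voter
\citep[see][]{GLLMR15}.

Lower bounds that make two targets indistinguishable are standard for adversarial noise
\citep{KL93,BEK02}. In particular, \citet{BBHS22} label half of a disagreement region
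each way, as we do. \citet{T20} obtains much smaller error for SVM-type methods under
additional distributional assumptions. Our contribution is to show that
indistinguishability occurs within the hypotheses of \citet{LMV13}, and to determine the
order of error that those hypotheses do guarantee.

\section{Label errors and soft-margin SVMs}
\label{sec:setting}

The clean data $\DB=\{(x_i,y_i):i=1,\dots,\ell\}$ consists of vectors with
$\|x_i\|\le R$ in an inner product space and labels $y_i=\pm1$. Its smaller class has
$\beta\ell>0$ points. The learner sees $\hD=\{(x_i,\widehat y_i)\}$, in which at most
$\rho\beta\ell$ labels are flipped, $0\le\rho<1$. Throughout, $\DB$ is separable with
margin $\gamma$: some $f^*(x)=\ip{w^*}{x}$ with $\|w^*\|=1/\gamma$ has
$y_if^*(x_i)\ge1$ for all $i$. Put $\kappa=R/\gamma$. Comparing $x_i$ with a point $x'$
of the other class gives
\begin{equation}
2\le 1+y_if^*(x_i)\le y_i\bigl(f^*(x_i)-f^*(x')\bigr)\le2\kappa .
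\label{eq:slack}
\end{equation}

The SVM $\Psi_\SB$ trained on a sample $\SB$ is the sign of the function
$f(x)=\ip{w}{x}$ minimizing
\begin{equation}
F_\SB(f)=R^2\|w\|^2+\sum_{(x,y)\in\SB}\max\{0,1-yf(x)\}^2 ,
\label{eq:svm}
\end{equation}
with either label returned when $f(x)=0$. This is the 2-norm SVM in the analysis of
\citet{LMV13}: rescaling $w$ to unit length turns (\ref{eq:svm}) into the quantity
$(R^2+\|\xi\|^2)/\mathrm{margin}^2$ of their bound. Allowing an offset, or another fixed
penalty parameter, changes only our constants (see Appendix~\ref{app:offset}).

\begin{definition}[Regularity, after \citealp{LMV13}]
Let $0<\delta,\theta<0.5$. The set $\DB$ is \emph{$r$-regular at $(\delta,\theta)$} if,
for every distribution on $\DB$, an SVM trained on $r$ or more independent draws has error
at most $\theta$ under that distribution with probability at least $1-\delta$.
\end{definition}

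One deterministic fact supplies all that we need about SVMs.

\begin{lemma}[Leave-one-out]
\label{lem:loo}
Let $\TB$ be a list of points of $\hD$, of which $k$ are flipped. At most
$2\kappa^2(1+4k)$ entries of $\TB$ have a label that disagrees with the SVM trained on the
other entries.
\end{lemma}

\begin{proof}
Write $z_j=\widehat y_jx_j$ for the $j$th entry. Let $w$ be optimal for $\TB$, with slacks
$\xi_j=\max\{0,1-\ip{w}{z_j}\}$. The gradient of (\ref{eq:svm}) vanishes, so
\begin{equation}
R^2w=\sum_j\xi_jz_j .
\label{eq:opt}
\end{equation}
The inner product with $w$ gives $R^2\|w\|^2=\sum_j\xi_j(1-\xi_j)$. By (\ref{eq:slack}),
$f^*$ has slack at most $2\kappa$ on flipped entries, and it has none on the rest. Hence
\[
\sum_j\xi_j=\min F_\TB\le F_\TB(f^*)\le\kappa^2(1+4k).
\]
Now delete entry $i$, let $w'$ and $\xi_j'$ be the new solution and slacks, and put
$u=w-w'$. Subtract the two instances of (\ref{eq:opt}) and take the inner product with
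$u$:
\[
R^2\|u\|^2=\xi_i\ip{u}{z_i}+\sum_{j\ne i}(\xi_j-\xi_j')\ip{u}{z_j}\le\xi_iR\|u\| .
\]
Each term of the sum is nonpositive because a slack is a nonincreasing function of
$\ip{w}{z_j}$. Thus $R\|u\|\le\xi_i$, and
$\ip{w'}{z_i}\ge\ip{w}{z_i}-R\|u\|\ge1-2\xi_i$. A disagreement at entry $i$ forces
$\xi_i\ge1/2$, which can happen at most $2\sum_j\xi_j$ times.
\end{proof}

Take any distribution on $\hD$ that gives total mass $\nu$ to flipped points, and let
$\TB$ consist of $s+1$ independent draws. Every entry has the same probability of a
disagreement, and $k$ has mean $(s+1)\nu$. So for a training sample $\SB$ of size $s$ and
an independent test draw,
\begin{equation}
\Pr[\Psi_\SB(x)\ne\widehat y\,]\le2\kappa^2\Bigl(\frac1{s+1}+4\nu\Bigr)
\stackrel{\rm def}{=}\epsilon_0 .
\label{eq:gen}
\end{equation}
The case $\hD=\DB$, $\nu=0$, together with Markov's inequality, shows that
\begin{equation}
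\text{$\DB$ is $r$-regular at $(\delta,\theta)$ whenever } r\ge2\kappa^2/(\delta\theta).
\label{eq:regular}
\end{equation}

\section{Guarantees for the \subsvms\ algorithm}

\begin{definition}[\subsvms, after \citealp{LMV13}]
Fix $0<p<1$ and put $p^*=\min\{p,1-p\}$. A \emph{$p$-biased draw} is a uniform point of
the smaller class of $\hD$ with probability $p$, and a uniform point of the other class
otherwise. \subsvms\ trains $J$ SVMs on independent samples of $s$ such draws and gives
each $x_i$ the label chosen by most of them. Ties are broken arbitrarily.
\end{definition}

The \emph{error} of an algorithm is the probability, over its own randomness and a uniform
index $i$, that its label for $x_i$ differs from $y_i$. Let $c>0$ be the constant of
\citet[Theorem~4.22]{CS00}, whose value will not matter, and abbreviate
\[
L=c\log^2s .
\]
In this notation the Error-correction theorem of \citet[Section~3.1]{LMV13} reads as
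follows.

\begin{claim}[Original Statement; false]
\label{claim}
Let $\DB$ be separable with margin $\gamma$ and $r$-regular at $(\delta,\theta)$. Suppose
that $s$ $p$-biased draws include at least $r/2$ clean points of each class with
probability at least $1-\eta$, where $\eta+\delta<1$,\footnote{This is implicit in the
original, where $1-\eta-\delta$ is a probability of success and a denominator.} and that
\begin{equation}
\rho\beta<1-2\theta-\left[\frac1{2(1-\eta-\delta)}+\frac{4\kappa^2L(s-r)}{s}\right].
\label{eq:hyp}
\end{equation}
Then the error of \subsvms\ is at most $\exp[-2J(0.5-\varphi)^2]$, where
\[
\varphi=\eta+\delta+(1-\eta-\delta)\Bigl[\frac{\epsilon}{p^*}+\rho\beta\Bigr],
\qquad
\epsilon=\frac{\kappa^2L\,(1+4(s-r))+c\log(1/\delta)}{s}.
\]
\end{claim}

Section~\ref{sec:analysis} proves a corrected version, and Section~\ref{sec:lower} shows
that the correction is necessary.

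\subsection{Corrected error analysis}
\label{sec:analysis}

We begin with one SVM. Let $q_i$ be the probability that it gives $x_i$ a label other than
the true $y_i$, and let $\bar q=\frac1\ell\sum_iq_i$ be its error. Let $\nu$ be the
probability that a $p$-biased draw is flipped. By (\ref{eq:gen}), the SVM misses the true
label of a fresh $p$-biased draw with probability at most $\epsilon_0+\nu$. Every index is
drawn with probability at least $p^*/\ell$, and $\kappa\ge1$, so
\begin{equation}
\bar q\le\frac{\epsilon_0+\nu}{p^*}\le\frac{\kappa^2}{p^*}\Bigl(\frac2s+9\nu\Bigr).
\label{eq:qbar}
\end{equation}

Next consider the vote at a \emph{fixed} point $x_i$. It can fail only if at least $J/2$
of the SVMs are wrong there, and they are wrong independently with probability $q_i$.
Markov's inequality, and a union bound over the at most $2^J$ sets of $\lceil J/2\rceil$
voters, give
\begin{equation}
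\Pr[\text{the vote is wrong at }x_i]\le\min\bigl\{2q_i,\ (4q_i)^{J/2}\bigr\}.
\label{eq:vote}
\end{equation}
The first bound averages to $2\bar q$. The second is at most $e^{-J/2}$ unless
$q_i>1/(4e)$, and the fraction of such indices is at most $4e\bar q\le11\bar q$.

So far only separability has been used. It remains to evaluate (\ref{eq:qbar}) under the
hypotheses of \emph{Claim~\ref{claim}}. Put $t=s-r$, and call a sample \emph{good} if it
has at least $r/2$ clean points of each class. Good samples exist, so $t\ge0$. The bracket
in (\ref{eq:hyp}) is less than $1$ and its first term is at least $1/2$. Therefore
\begin{equation}
\Pr[\text{good}]\ge1-\eta>\tfrac12
\qquad\text{and}\qquad
\kappa^2Lt/s<\tfrac18 .
\label{eq:consequences}
\end{equation}
The first inequality has three consequences.
\begin{itemize}
\item $t\ge1$. If $t=0$, a good sample has exactly $s/2$ draws from each class. This needs
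$s$ even and has probability at most $\binom{s}{s/2}2^{-s}\le1/2$.
\item $p^*>r/(4s)$. The number of draws from the less likely class has mean $sp^*$ and is
at least $r/2$ with probability above $1/2$.
\item $s\nu\le3t$. The number of flipped draws has mean $s\nu$ and variance at most
$s\nu$, and is at most $t$ with probability above $1/2$. Cantelli's
inequality\footnote{$\Pr[X\le\mathbb EX-a]\le\operatorname{Var}X/(\operatorname{Var}X+a^2)$
for $a>0$.} gives $s\nu-t\le\sqrt{s\nu}\le(s\nu+1)/2$, so $s\nu\le2t+1$.
\end{itemize}
If $L\ge1$, then (\ref{eq:consequences}) gives $t<s/8$, so $p^*>7/32$, and
(\ref{eq:qbar}) becomes
\[
\bar q\le\frac{32}{7}\cdot\frac{29\kappa^2t}{s}<\frac{17}{L}.
\]
If $L<1$, the bound $\bar q\le17/L$ is trivial. We have proved the following.

\begin{theorem}[Corrected Error-correction]
\label{thm:main}
Let $\DB$ be separable with margin $\gamma$. The error $\bar q$ of one SVM satisfies
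(\ref{eq:qbar}), and for every $J$:
\begin{enumerate}
\item[(a)] the error of \subsvms\ is at most $2\bar q$;
\item[(b)] outside a set of at most $11\bar q\ell$ points, which does not depend on $J$,
each point is mislabeled by \subsvms\ with probability at most $e^{-J/2}$.
\end{enumerate}
Under the hypotheses of Claim~\ref{claim}, moreover, $\bar q\le17/(c\log^2s)$.
\end{theorem}

Since $e^{-J/2}\le\exp[-2J(0.5-\varphi)^2]$ for every $\varphi\in[0,1]$, part (b) gives
the originally claimed bound at each point outside the exceptional set.

The original single-SVM estimate also follows. From $s\nu\le3t$ we get
$\epsilon_0\le6\kappa^2(1+4t)/s\le6\epsilon/L$. Passing from (\ref{eq:gen}) to a uniform
index first, and counting the flipped labels afterwards, gives
\[
\bar q\le\frac{\epsilon_0}{p^*}+\rho\beta\le\frac6L\cdot\frac{\epsilon}{p^*}+\rho\beta .
\]
Hence $\bar q\le\min\{1,\epsilon/p^*+\rho\beta\}\le\varphi$ as soon as $L\ge6$.

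\subsection{Necessity of the Exceptional Set}
\label{sec:lower}

Regularity tolerates mistakes on a $\theta$-fraction of the data, so it gives no
protection to a small cluster. An adversary can erase the label of such a cluster while
staying within (\ref{eq:hyp}).

\begin{theorem}[Counterexample]
\label{thm:lower}
Fix any $c>0$. For every sufficiently large $s$ there are planar data sets $\DB^+$ and
$\DB^-$ with a common corrupted version $\hD$ such that:
\begin{enumerate}
\item[(a)] both satisfy the hypotheses of Claim~\ref{claim}, with the same parameters,
with $p=1/2$ and with $\varphi<0.12$;
\item[(b)] every algorithm that is given $\hD$ and these parameters has error at least
$1/(1001\,c\log^2s)$ on one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\lceil500L\rceil$, let $m\ge1$ be any integer, and let $\ell=2Nm$. The data sets
are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
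\hline
Point & Copies & Label in $\DB^+$ & Label in $\DB^-$ & Label in $\hD$\\
\hline
$(1,0)$ & $(N-1)m$ & $+1$ & $+1$ & $+1$\\
$(-1,0)$ & $(N-1)m$ & $-1$ & $-1$ & $-1$\\
$(0,1)$ & $2m$ & $+1$ & $-1$ & $m$ of each\\
\hline
\end{tabular}
\end{center}
Here $R=1$, and $w^*=(1,\pm1)$ separates $\DB^\pm$ with margin $1/\sqrt2$. Part (a) is a
direct calculation, given in Appendix~\ref{app:check}. For (b), the output of the
algorithm has the same distribution in both cases. Whatever label it gives a copy of
$(0,1)$ is wrong for one of $\DB^+$ and $\DB^-$. The two errors therefore sum to at least
$2m/\ell=1/N$, and one of them is at least $1/(2N)\ge1/(1001L)$.
\end{proof}

\emph{Claim~\ref{claim}} would bound both errors by $e^{-J/4}$, so it is false once
$J>4\ln(1001L)$. Likewise, if the error at every point outside fixed exceptional sets
tends to zero as $J\to\infty$, one of the two sets must contain at least a
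$1/(1001L)$-fraction of the points. Thus the order $1/L$ in both parts of
\emph{Theorem~\ref{thm:main}} is optimal under the hypotheses of
\emph{Claim~\ref{claim}}.

Since $m$ is free, the example covers subsamples of size logarithmic in $\ell$. Repeated
points are not essential either. The calculation uses only $\kappa^2\le3$, which survives
a small perturbation that makes all the points distinct.

\section{Conclusions}

Separability and regularity do not allow exact recovery from adversarial label errors,
however many SVMs vote. The hypotheses of \citet{LMV13} do give exponentially reliable
recovery of all but an $O(1/\log^2s)$-fraction of the labels. This order is best possible,
and it follows from one optimality equation and elementary probability. Our counterexample
concerns their worst-case theorem only, and does not bear on their experiments, which used
randomly placed flips.

\appendix

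\section{Leave-one-out bound with an offset or another penalty}
\label{app:offset}

Replace $R^2$ in (\ref{eq:svm}) by any $\lambda>0$, and put $M=\max\{1,\lambda/R^2\}$. We
show that \emph{Lemma~\ref{lem:loo}} holds with its factor $2$ replaced by a constant
$A\ge2$ depending only on $\lambda/R^2$. Then $\epsilon_0$, the bounds on $\bar q$, the
threshold in (\ref{eq:regular}) and the threshold $L\ge6$ are multiplied by at most $A/2$,
and \emph{Theorem~\ref{thm:lower}} is unchanged.

Without an offset, the same proof gives $\sum_j\xi_j\le M\kappa^2(1+4k)$ and
$\lambda\|u\|\le R\xi_i$. So we may take $A=(1+R^2/\lambda)M$.

Now let $f(x)=\ip{w}{x}+b$ with $b$ unpenalized, and allow $f^*$ an offset too;
(\ref{eq:slack}) still holds. Any minimizer satisfies
\[
\lambda w=\sum_j\xi_j\widehat y_jx_j,\qquad\sum_j\xi_j\widehat y_j=0 .
\]
Hence $\lambda\|w\|^2=\sum_j\xi_j\widehat y_jf(x_j)=\sum_j\xi_j(1-\xi_j)$, and again
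$\sum_j\xi_j\le M\kappa^2(1+4k)$.

Delete entry $i$, say with $\widehat y_i=+1$, and let $f'$ be a new minimizer. Suppose
first that both labels remain. Put $g=f-f'$, $u=w-w'$ and
$a_j=(\xi_j-\xi_j')\widehat y_j$ for $j\ne i$. Monotonicity of the slacks gives
$a_jg(x_j)\le0$. Subtracting the optimality equations gives
\begin{equation}
\sum_{j\ne i}a_j=-\xi_i,\qquad
\lambda\|u\|^2=\xi_ig(x_i)+\sum_{j\ne i}a_jg(x_j)\le\xi_ig(x_i).
\label{eq:offset}
\end{equation}

We claim that $g(x_j)\le\xi_i$ for some $j\ne i$. Note that some negative entry $h$ has
$\xi_h'>0$. Otherwise the optimality equations would force all $\xi_j'=0$ and $w'=0$,
although a constant function cannot have zero slack on both labels. If the claim failed,
every $a_j$ would be nonpositive and $a_h=-g(x_h)<-\xi_i$, contrary to (\ref{eq:offset}).

If $g(x_i)>0$, the claim and (\ref{eq:offset}) give
\[
g(x_i)\le\xi_i+2R\|u\|
\le\xi_i+2\sqrt{R^2\xi_i\,g(x_i)/\lambda}
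\le\xi_i+\frac{2R^2}{\lambda}\xi_i+\frac{g(x_i)}2 .
\]
So in all cases $g(x_i)\le(2+4R^2/\lambda)\xi_i$, and
$f'(x_i)\ge1-(3+4R^2/\lambda)\xi_i$. Entries of this kind contribute at most
$(3+4R^2/\lambda)\sum_j\xi_j$ disagreements.

If only one label remains after the deletion, $f'$ is a constant of that sign. It
disagrees with entry $i$ only if that entry is alone in its class, and there are at most
two such entries. Thus $A=(5+4R^2/\lambda)M$ suffices, which is $9$ when $\lambda=R^2$.

\section{Proof that the counterexample meets the hypotheses}
\label{app:check}

The two classes of $\hD$ have equal size, so a $\frac12$-biased draw is uniform on $\hD$.
For either of $\DB^\pm$ exactly $m$ labels are flipped, and
\[
\beta=\frac{N-1}{2N},\qquad\rho=\frac1{N-1},\qquad
\nu=\rho\beta=\frac1{2N}\le\frac1{1000L}.
\]
Set $\delta=\theta=\eta=0.01$ and $r=\lfloor(1-4\nu)s\rfloor$. We have $\kappa^2\le3$, and
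all limits below are as $s\to\infty$.

\emph{Regularity.} Since $r\to\infty$, both data sets are $r$-regular at
$(\delta,\theta)$ by (\ref{eq:regular}).

\emph{Clean points.} The number of clean draws from a given class is binomial, with mean
at least $(\frac12-\nu)s$ and variance at most $s/4$. Also $r/2\le(\frac12-2\nu)s$. By
Chebyshev's inequality, the probability that some class has fewer than $r/2$ clean draws
is at most $1/(2s\nu^2)=O(\log^4s/s)$, which is eventually below $\eta$.

\emph{Condition (\ref{eq:hyp}).} Since $s-r\le4\nu s+1$,
\[
\frac{4\kappa^2L(s-r)}{s}\le48L\nu+\frac{12L}{s}\le0.048+o(1).
\]
The right side of (\ref{eq:hyp}) is therefore at least $0.98-1/1.96-0.048-o(1)>0.4$, while
its left side $\nu$ tends to zero.

\emph{The value of $\varphi$.} The same estimate gives $\epsilon\le0.048+o(1)$. Hence
$\varphi\le0.02+2\epsilon+\nu\le0.116+o(1)$, which is eventually below $0.12$.

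\end{document}
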